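# Finding near-optimal Stackelberg production strategies for submodular technologies: How much can be saved from the bombs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by strategic bombing, we study the Stackelberg production game of Schlicher, Musegaas and Blok with nonlinear, interacting facilities. A leader divides resources over facilities. Production is any non-decreasing submodular function of this allocation, and a facility may become harder to destroy as it grows. A follower then spends a budget of bombs, which put each facility out of action for a proportional part of the period. We give polynomial time algorithms that secure a constant fraction of the leader's optimal production, up to an exponentially small additive error, however strong the follower is. With divisible resources and diminishing returns in both production and hardness, the fraction is $1-1/e-\varepsilon$, which is best possible unless P = NP. When the leader selects $k$ out of $n$ facilities, it is $1/2-\varepsilon$. With arbitrary economies of scale, no positive fraction is attainable unless P = NP, but any fixed percentage of extra resources restores a constant fraction.

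## 1 Introduction

A country under air attack has to decide where to produce. Concentrating production is efficient, but it offers the enemy a few valuable targets. Schlicher, Musegaas and Blok (2020) model this trade-off as a Stackelberg production game and solve it exactly for linear production. Their optimal strategy uses the most productive facilities and equalizes the loss per bomb among them. They leave three questions open: what happens if facilities have capacities, if the difficulty of destroying a facility depends on its production, and if there are (dis)economies of scale?

In this paper, we allow all three features at once. We also let facilities interact, as they do when they share railways, raw materials or demand. The only requirement on production is that it is non-decreasing and submodular, so that facilities are substitutes. We keep the assumption that damage is proportional to the number of bombs.

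The difficulty is that the leader's payoff is a small difference between large quantities. If the follower can destroy 99% of the best plan, then a plan that absorbs 2% fewer bombs is worth nothing. An algorithm must therefore lose nothing in sturdiness, although even peacetime production is NP-hard to maximize. Our main contribution is to show that this is possible. Table 1 lists the guarantees. None of them depends on the follower's budget or on how hard the facilities are to destroy.

| Setting | Resources used | Fraction of the optimum | Result |
|---|---|---|---|
| Divisible resources, diminishing returns in production and hardness | $R_l$ | $1-1/e-\varepsilon$ (best possible) | Theorem 2 |
| Shared supply lines, whole units, concave output and hardness | $R_l$ | $1/2-\varepsilon$ | Theorem 3(i) |
| Shared supply lines, any non-decreasing output and hardness | $(1+\varepsilon)R_l$ | $1/2-\varepsilon$ | Theorem 3(ii) |
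| Any submodular production, any non-decreasing hardness | $(t+\varepsilon)R_l$, $t>1$ | $\frac{t-1}{3t-1}-\varepsilon$ | Theorem 4 |

*Table 1: Polynomial time guarantees for fixed $\varepsilon$ and $t$, up to an exponentially small additive error. The optimum uses $R_l$ resources.*

The second row includes the selection of $k$ facilities under any non-decreasing submodular set function. In the second and third rows, about 12.4% more resources raise the fraction to $1-1/e-\varepsilon$. We also show that the extra resources in the last two rows cannot be dropped, and that no constant fraction is attainable if destruction is all-or-nothing.

All our algorithms rest on a generalization of balancedness. We credit each facility with a share of production that it can deliver whichever other facilities survive, and we cap this credit in proportion to its hardness. Lowering the cap by a constant factor creates enough slack to match the sturdiness of the optimal plan exactly.

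The related literature has two streams. The first characterizes optimal strategies when payoffs are sums over targets (see, e.g., Danskin, 1967; Schlicher et al., 2020; Musegaas et al., 2022). The second studies robust submodular maximization, in which an adversary deletes $\tau$ of $k$ chosen elements (Krause et al., 2008). Orlin et al. (2018) obtain the ratio $1-1/e-\varepsilon$ for constant $\tau$ and $0.387$ for $\tau=o(\sqrt k)$. Bogunovic et al. (2017) extend the latter to almost linear $\tau$, and Tzoumas et al. (2017) give bounds that depend on curvature. These results concern all-or-nothing attacks on equally hard targets.

Two earlier results are closest to ours. The maximin support problem in committee elections is the special case of our game with coverage functions, unit hardness and $k-1$ bombs. Cevallos and Stewart (2021) obtain the ratio $1/2$ for it. Theorem 3 extends their idea of adding elements at a guaranteed level to every submodular function, hardness and budget. Next, if hardness does not depend on the allocation and production is smooth, the ratio in Theorem 2 can be reached by the continuous greedy method (Călinescu et al., 2011; Bian et al., 2017) in the robust form of Wilder (2018). That approach needs a payoff that is concave along positive directions, which fails once hardness grows with the allocation. We know of no earlier guarantee for that case.

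The game also describes civilian problems, such as placing servers or sensors against an attacker who causes outages.

Section 2 defines the game. Section 3 treats the follower and Section 4 the leader. Section 5 concludes. All proofs are in the appendix.

## 2 The submodular production game

The leader has $R_l>0$ resources and a set $N=\{1,\dots,n\}$ of facilities. The leader's strategies are
$$\mathscr X=\Big\{x\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{i\in N}x_i\le R_l\Big\}.$$
Production per period is given by a *production function* $F:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ with $F(0)=0$. We assume that $F$ is non-decreasing and *submodular*:
$$F(x\vee x')+F(x\wedge x')\le F(x)+F(x'),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This does not restrict the returns within one facility, so capacities, fixed costs and economies of scale are allowed. For $A\subseteq N$, the vector $x_A$ equals $x$ on $A$ and zero elsewhere. We write $w(A)=\sum_{i\in A}w_i$.

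The *destruction quantity*, or hardness, of facility $i$ is $a_i(x_i)$. Here $a_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing, and $a_i(s)>0$ for $s>0$. The follower observes $x$, has $R_f>0$ bombs, and chooses from
$$\mathscr Y(x)=\Big\{y\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{i\in N}y_i\le R_f,\ \ y_i\le a_i(x_i)\text{ for all }i\in N\Big\}.$$
Facility $i$ is then under repair during the first fraction $y_i/a_i(x_i)$ of the period. The facilities running at time $\tau\in[0,1]$ are $A_\tau=\{i\mid y_i\le\tau a_i(x_i)\}$, and the *production after destruction* is
$$\mathscr P(x,y)=\int_0^1F(x_{A_\tau})\,d\tau .$$
This is the extension of Lovász (1983) of the set function $A\mapsto F(x_A)$. For $F(x)=\sum_ip_ix_i$ and constant $a_i$, it equals $\sum_ip_ix_i(1-y_i/a_i)$, which is the payoff of Schlicher et al. (2020). We put
$$\mathscr P(x)=\min_{y\in\mathscr Y(x)}\mathscr P(x,y),\qquad \mathscr P^*=\sup_{x\in\mathscr X}\mathscr P(x).$$
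In the game *in whole units*, $R_l$ is an integer and $\mathscr X$ contains only the integer allocations. The following example is used throughout.

**Example 1.** Facilities 1, 2 and 3 ship over a railway with capacity 12, and facility 4 over one with capacity 9:
$$F(x)=\min\{12,\ 12(x_1+x_2+x_3)\}+\min\{9,\ 9x_4\}.$$
The game is in whole units, with $R_l=3$, $R_f=2$ and constant destruction quantities $(2,1,1,1)$. Let $x=(1,1,0,1)$ and $y=(1,1,0,0)$. Facility 2 never runs, and facility 1 runs in the second half of the period. Hence $\mathscr P(x,y)=\frac12\cdot9+\frac12\cdot21=15$. △

Functions are given by oracles that return rational values of polynomial length at rational points. An algorithm *guarantees ratio $\alpha$ with $R$ resources* if, for every rational $\eta>0$, it returns $x\ge0$ with
$$\sum_{i\in N}x_i\le R\qquad\text{and}\qquad \mathscr P(x)\ge\alpha\mathscr P^*-\eta .$$
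The number $\eta$ is part of the input and is written in binary, so it may be exponentially small. All our algorithms are deterministic.

## 3 Optimal strategy for the follower

When facilities interact, a facility has no production of its own. The following notion takes its place.

**Definition 1.** A vector $w\in\mathbb R^n_{\ge0}$ is a *credit vector* for $x$ if $w(A)\le F(x_A)$ for all $A\subseteq N$. It is *$\lambda$-balanced* if, in addition, $w_i\le\lambda a_i(x_i)$ for all $i\in N$.

So any group of running facilities produces at least its credit, and one bomb removes at most $\lambda$ credit. By a theorem of Edmonds (1970), the largest total of a $\lambda$-balanced credit vector is
$$G_\lambda(x)=\min_{A\subseteq N}\Big\{F(x_A)+\lambda\sum_{i\notin A}a_i(x_i)\Big\}.\tag{1}$$
The next theorem translates the principal partition of a submodular function (see Fujishige, 1980) to our game.

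**Theorem 1.** *For every $x\ge0$,*
$$\mathscr P(x)=\max_{\lambda\ge0}\ \{G_\lambda(x)-\lambda R_f\}.$$
*Moreover, there are sets $A^-\subseteq A^+\subseteq N$ such that it is optimal for the follower to spare $A^-$, to destroy $N\setminus A^+$ completely, and to put all of $A^+\setminus A^-$ out of action for the same length of time.*

**Example 2.** For $x=(1,1,0,1)$ we have $G_\lambda(x)=\min\{12,3\lambda\}+\min\{9,\lambda\}$. The best choice is $\lambda=4$, with credit vector $(8,4,0,4)$, so $\mathscr P(x)=16-8=8$. The follower attains this with $y=(\frac23,\frac13,0,1)$. Checking the other triples of facilities shows that $\mathscr P^*=8$. The three most productive facilities yield only $\mathscr P(1,1,1,0)=6$, so selecting by production rate is no longer optimal. △

## 4 Near-optimal strategies for the leader

We proceed as follows.

- We reduce the leader's problem to a search for credit vectors (Section 4.1).
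- We carry out this search for diminishing returns (Section 4.2), for shared supply lines (Section 4.3) and for arbitrary submodular production (Section 4.4).
- We show what cannot be achieved (Section 4.5).

### 4.1 Reducing to a search for credit vectors

Let $W_\lambda=\sup_{x\in\mathscr X}G_\lambda(x)$. Finding $x$ with $G_\lambda(x)\ge\gamma W_\lambda$ is of no use, because the term $\lambda R_f$ in Theorem 1 may exceed $\gamma W_\lambda$. We must find the same amount of credit under the lower cap $\gamma\lambda$.

**Definition 2.** A pair $(x,v)$ is a *$\gamma$-match at level $\lambda$* if $v$ is a $\gamma\lambda$-balanced credit vector for $x$ and $v(N)\ge\gamma W_\lambda-\eta$.

**Lemma 1.** *Let $\gamma,\varepsilon\in(0,1)$. In time polynomial in the input and $1/\varepsilon$, one can list a set of levels with the following property. Given a $\gamma$-match at each level, the one with the largest $v(N)-\gamma\lambda R_f$ satisfies $\mathscr P(x)\ge(1-\varepsilon)\gamma\mathscr P^*-\eta$.*

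### 4.2 Algorithm for divisible resources with diminishing returns

The game has *diminishing returns* if $F$ is concave in each coordinate separately and every $a_i$ is concave. Joint concavity and smoothness of $F$ are not required. An example of such hardness is $a_i(s)=s$. In that case $\mathscr P(x)=0$ whenever $\sum_ix_i\le R_f$, so the payoff gives no guidance to a method that builds up $x$ gradually.

We therefore search over allocations and credits together. If $w$ is a credit vector for $x$, then $w(A)$ is at most $F(z)$ plus the value of $x_A$ at the marginal rates in $z$, for every $z$. These conditions are linear in $(x,w)$. Given a candidate, we test by submodular minimization whether about $(1-1/e)w$ is a credit vector. If not, we find a violated condition and pass it to the ellipsoid method. This is the round-or-cut scheme of Carr et al. (2000). Buchbinder et al. (2025) use related cuts for submodular maximization.

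**Theorem 2.** *Suppose that resources are divisible and the game has diminishing returns. Then ratio $1-1/e-\varepsilon$ can be guaranteed with $R_l$ resources, in time polynomial in the input and $1/\varepsilon$.*

By Theorem 5 below, a better ratio is out of reach even against a negligible follower. So, under diminishing returns, the best attainable ratio is the same in war as in peace.

### 4.3 Algorithm for shared supply lines

A *rank function* on a finite set $E$ is a non-decreasing submodular set function $f$ with $f(\emptyset)=0$. Its polymatroid is
$$P(f)=\{v\in\mathbb R^E_{\ge0}\mid v(A)\le f(A)\text{ for all }A\subseteq E\}.$$
The game has *shared supply lines* if
$$F(x)=\min_{A\subseteq N}\Big\{f(A)+\sum_{i\notin A}p_i(x_i)\Big\}\tag{2}$$
for a given rank function $f$ on $N$ and given non-decreasing functions $p_i$ with $p_i(0)=0$. Facility $i$ makes $p_i(x_i)$ assets, and at most $f(A)$ assets can be delivered from a group $A$.

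Such an $F$ is submodular: if $A$ and $A'$ attain (2) for $x$ and $x'$, use $A\cup A'$ for $x\vee x'$ and $A\cap A'$ for $x\wedge x'$. A very large $f$ gives arbitrary separable production. Whole units with $p_i(s)=f(\{i\})s$ give $F(x)=f(\{i\mid x_i>0\})$, which is the selection of $R_l$ facilities.

For $v\in P(f)$, the *room* of an element $e$ is the amount by which $v_e$ can still grow:
$$\rho_e(v)=\min\{f(A)-v(A)\mid e\in A\subseteq E\}.$$
The next lemma says that a valuable group of elements can be short of room only if much credit has been handed out.

**Lemma 2.** *For every $v\in P(f)$ and $I\subseteq E$, there is a set $B\supseteq I$ with $f(B)\le v(B)+\sum_{e\in I}\rho_e(v)$.*

Algorithm 1 repeatedly buys credit at the lowest available price. Each facility has a finite *menu* $L_i$ of allocations, with smallest element $\ell_i$.

> **Algorithm 1: Buying credit**
>
> *Input:* menus $L_i$ and numbers $\gamma,\lambda$.
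>
> 1. Put $u_i(s):=\min\{p_i(s),\gamma\lambda a_i(s)\}$, $x:=\ell$ and $v:=0$.
> 2. A *step* is a pair $(i,s)$ with $s\in L_i$ and $s\ge x_i$ whose gain $g=\min\{u_i(s)-v_i,\ \rho_i(v)\}$ is positive. Its *price* is $(s-x_i)/g$.
> 3. While a step exists, take one of lowest price, breaking ties by the smallest $s-x_i$. Put $x_i:=s$ and $v_i:=v_i+g$.

Each unit of credit *costs* the price of the step that creates it. For $\gamma\in[\frac12,1)$, define
$$t(\gamma)=\frac{1-\gamma}{\gamma}+\ln\frac{\gamma}{1-\gamma}.$$

**Lemma 3.** *Suppose that the game has shared supply lines, and let $\gamma\in[\frac12,1)$. Throughout Algorithm 1, $v$ is a $\gamma\lambda$-balanced credit vector for $x$. Let $x^*\in\prod_iL_i$ have a $\lambda$-balanced credit vector $w$. Then $v(N)$ reaches $\gamma w(N)$, and the first $\gamma w(N)$ units of credit cost at most $t(\gamma)\sum_i(x^*_i-\ell_i)$.*

**Theorem 3.** *Suppose that the game has shared supply lines. Fix rational numbers $\gamma\in[\frac12,1)$, $t\ge t(\gamma)$ and $\varepsilon>0$.*

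*(i) If the game is in whole units and all $p_i$ and $a_i$ are concave, then ratio $\gamma-\varepsilon$ can be guaranteed by an integer allocation with $\lceil tR_l\rceil$ resources, in time polynomial in the input and $R_l$.*

*(ii) For arbitrary non-decreasing $p_i$ and $a_i$, ratio $\gamma-\varepsilon$ can be guaranteed with $(t+\varepsilon)R_l$ divisible resources in polynomial time.*

We have $t(\frac12)=1$, $t(1-1/e)<1.124$ and $t(0.9)<2.309$. For comparison, the classical greedy guarantee without any follower needs a factor $\ln\frac1{1-\gamma}$ in resources (Nemhauser et al., 1978), which is about $2.303$ for $\gamma=0.9$. By Theorem 5, that factor is necessary. The difference between the two factors tends to zero as $\gamma\to1$.

**Example 3.** Take $\gamma=\frac12$ and $\lambda=4$, so that $W_\lambda=16$. The caps $\gamma\lambda a_i$ are $(4,2,2,2)$. With remaining ties broken by index, the first three steps open facilities 1, 2 and 3 and collect $8=\gamma W_\lambda$ credit. This certifies a production of $8-2\cdot2=4$, half of the optimum. At level $\lambda=8$ the caps are $(8,4,4,4)$. Facilities 1 and 2 now leave no room for facility 3, so the third step opens facility 4. This is the optimal strategy. △

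### 4.4 Algorithm for arbitrary submodular production

For general $F$ a new obstacle appears. A small plant may compete with its neighbours, while a larger plant on the same site has outlets of its own. If the small plant has reached its cap, then enlarging it gains no credit, although it may be needed to make room for others. A greedy rule does not see this.

We use a linear relaxation to decide which enlargements to make in advance. The relaxation gives each facility a distribution over its menu. We first build every facility up to a low quantile of this distribution and then buy the remaining credit greedily. If this fails, Lemma 2 provides a violated inequality.

**Theorem 4.** *Fix rational numbers $t>1$ and $\varepsilon>0$. For every non-decreasing submodular $F$ and all non-decreasing $a_i$, ratio $\frac{t-1}{3t-1}-\varepsilon$ can be guaranteed with $(t+\varepsilon)R_l$ divisible resources in polynomial time.*

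### 4.5 Limits on the leader's algorithms

**Theorem 5.**

*(i) Fix $t\ge1$ and $\varepsilon>0$. Unless P = NP, no polynomial time algorithm guarantees ratio $1-e^{-t}+\varepsilon$ with $\lceil tR_l\rceil$ resources, either in the setting of Theorem 2 or in that of Theorem 3(i).*

*(ii) It is NP-hard to distinguish $\mathscr P^*=0$ from $\mathscr P^*\ge\frac14$. This holds for linear production with allocation-dependent hardness, and also for separable production with fixed costs and constant hardness.*

*(iii) Suppose that the leader selects $R_l$ facilities, all $a_i$ equal 1, and the follower is restricted to $y\in\{0,1\}^n$. Then, for infinitely many $n$, every algorithm with polynomially many oracle calls has an instance on which it obtains at most a fraction $2n^{-1/7}$ of the optimum. For randomized algorithms this holds with probability $1-o(1)$.*

Part (i) is inherited from maximum coverage. Part (ii) shows that Theorems 3(ii) and 4 need extra resources. Part (iii), which uses the hiding technique of Svitkina and Fleischer (2011), shows that proportional damage is essential for a guarantee that holds against every follower.

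## 5 Conclusions

We studied a Stackelberg production game with submodular production and allocation-dependent hardness. Under diminishing returns and divisible resources, the best ratio attainable in polynomial time is $1-1/e$, unless P = NP. For the selection of facilities we obtained $1/2-\varepsilon$. For all submodular technologies, any fixed percentage of extra resources yields a constant ratio.

Three questions remain. Firstly, we have not determined the best ratio for the selection of facilities without extra resources. It lies between $1/2$ and $1-1/e$. Secondly, the ratio in Theorem 4 vanishes as $t\to1$, and we do not know whether this is necessary. Finally, facilities that make complementary parts lead to production functions that are not submodular, and credit vectors then no longer describe the follower's best reply.

## Appendix

We write $U=F(R_l,\dots,R_l)$, $z^+=\max\{z,0\}$, and $\mathbf e_i$ for the $i$-th unit vector. For every $x$, the map $A\mapsto F(x_A)$ is a rank function. We use three known facts.

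**(T1)** For a rank function $f$ on $E$ and $u\ge0$,
$$\max\{v(E)\mid v\in P(f),\ v\le u\}=\min_{A\subseteq E}\{f(A)+u(E\setminus A)\}$$
(Edmonds, 1970). This gives (1).

**(T2)** A submodular set function can be minimized in polynomial time (Grötschel et al., 1988). In particular, we can compute rooms and separate over $P(f)$.

**(T3)** Let $Q$ be a polytope described by inequalities of polynomial encoding length. Consider a polynomial time routine that, given a rational point, either *succeeds* or returns a violated inequality that is valid for $Q$. Then in polynomial time we either obtain a success or learn that $Q$ is empty. To see this, run the algorithm of Grötschel et al. (1988, Theorem 6.4.1), which finds a point of $Q$ or proves emptiness, with the routine as separation oracle. Stop at the first success. At a point of $Q$ the routine must succeed.

### Proof of Theorem 1

Write $a_i$ for $a_i(x_i)$, and let $H(\lambda)=G_\lambda(x)-\lambda R_f$.

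**Step 1: Lower bound.** Let $y\in\mathscr Y(x)$. By (1), $F(x_{A_\tau})\ge G_\lambda(x)-\lambda a(N\setminus A_\tau)$. Since $\int_0^1a(N\setminus A_\tau)\,d\tau=\sum_iy_i\le R_f$, we get $\mathscr P(x,y)\ge H(\lambda)$ for all $\lambda\ge0$.

**Step 2: A matching reply.** If $a(N)\le R_f$, the follower destroys everything, which leaves $0=H(0)$. We then take $A^-=A^+=\emptyset$.

So assume $a(N)>R_f$. The function $H$ is concave, piecewise linear and eventually decreasing. Let $\lambda$ maximize it. By submodularity, the minimizers in (1) are closed under union and intersection. Let $A^-$ be the smallest and $A^+$ the largest.

The right derivative of $H$ at $\lambda$ is $a(N\setminus A^+)-R_f\le0$. If $\lambda>0$, the left derivative is $a(N\setminus A^-)-R_f\ge0$. If $\lambda=0$, then $A^-=\emptyset$ and the same inequality holds. So there is a $\theta\in[0,1]$ with
$$\theta\,a(N\setminus A^-)+(1-\theta)\,a(N\setminus A^+)=R_f .$$
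Put $y_i=0$ on $A^-$, $y_i=\theta a_i$ on $A^+\setminus A^-$, and $y_i=a_i$ elsewhere. Then $\sum_iy_i=R_f$. Facilities with $a_i=0$ have $x_i=0$ and do not affect production, so
$$\mathscr P(x,y)=\theta F(x_{A^-})+(1-\theta)F(x_{A^+})=G_\lambda(x)-\lambda R_f.\qquad\square$$

### Proof of Lemma 1

Let $\bar a=\sum_ia_i(R_l)$. List $\eta/\bar a$ and all numbers $(1+\varepsilon)^j\eta/\bar a$, $j\ge1$, that are at most $U/R_f$.

Let $x^*\in\mathscr X$. Since $\mathscr P\ge0$, we only need to consider $\mathscr P(x^*)\ge\eta$. Let $\lambda^*$ attain the maximum in Theorem 1 for $x^*$. From
$$\eta+\lambda^*R_f\le G_{\lambda^*}(x^*)\le\min\{U,\lambda^*\bar a\}$$
we get $\eta/\bar a\le\lambda^*\le U/R_f$. So the list contains a level $\lambda$ with $(1-\varepsilon)\lambda^*\le\lambda\le\lambda^*$. Scaling a credit vector by $\lambda/\lambda^*$ gives
$$W_\lambda-\lambda R_f\ge\frac{\lambda}{\lambda^*}\big(G_{\lambda^*}(x^*)-\lambda^*R_f\big)\ge(1-\varepsilon)\mathscr P(x^*).$$
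The match at this level therefore has $v(N)-\gamma\lambda R_f\ge(1-\varepsilon)\gamma\mathscr P(x^*)-\eta$. By Theorem 1, every match satisfies $\mathscr P(x)\ge v(N)-\gamma\lambda R_f$ at its own level. Taking the supremum over $x^*$ completes the proof. $\square$

### Proof of Theorem 2

Submodularity and coordinatewise concavity imply that $F(z+s\mathbf e_i)-F(z)$ is non-increasing in $z$ for $s\ge0$. Changing one coordinate at a time, we obtain
$$F(z+d)-F(z)\text{ is non-increasing in }z,\text{ for every }d\ge0.\tag{3}$$
Let $K=\lceil1/\varepsilon\rceil$ and $\gamma=1-(1+1/K)^{-K}$. Since $(1+1/K)^K\le e\le(1+1/K)^{K+1}$, we have $1-(1+\varepsilon)/e\le\gamma\le1-1/e$. Hence $(1-\varepsilon)\gamma\ge1-1/e-\varepsilon$. By Lemma 1, it suffices to find a $\gamma$-match with $x\in\mathscr X$ at a given level $\lambda$.

**Step 1: A polytope.** Let
$$M=\lceil2U/\eta\rceil+2,\qquad h=\frac{R_l}{Mn(K+1)},\qquad \Gamma=\{0,h,2h,\dots,R_l\},$$
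and write $\Delta_iF(z)=(F(z+h\mathbf e_i)-F(z))/h$. For a target $W$, let $Q_W$ consist of all $(q,w)\in\mathbb R^{2n}_{\ge0}$ with
$$\sum_iq_i\le R_l-nKh,\qquad w(N)\ge W,\tag{4}$$
$$w_i\le\lambda\Big(a_i(s)+(q_i-s)\frac{a_i(s+h)-a_i(s)}h\Big)\qquad(i\in N,\ s\in\Gamma),\tag{5}$$
$$w(A)\le F(z)+\sum_{i\in A}q_i\,\Delta_iF(z)\qquad(A\subseteq N,\ z\in\Gamma^n).\tag{6}$$
Each inequality has polynomial encoding length.

**Step 2: $Q_W$ is non-empty if $W<W_\lambda-\eta/2$.** Choose $x^*\in\mathscr X$ with a $\lambda$-balanced credit vector $w^*$ such that $w^*(N)\ge W+\eta/2$. Let $q$ be $(1-1/M)x^*$ rounded up to multiples of $h$, and let $w=(1-1/M)w^*$. Then
$$\sum_iq_i\le(1-1/M)R_l+nh=R_l-nKh,\qquad w(N)\ge w^*(N)-U/M\ge W.$$
By (3), the sequence $F(jx^*_A/M)$, $j=0,\dots,M$, is concave and starts at zero. Hence $w(A)\le(1-1/M)F(x^*_A)\le F(q_A)$. Likewise, $w_i\le\lambda a_i(q_i)$.

Inequality (5) follows because $a_i$ is concave and $q_i\notin(s,s+h)$. For (6), note that $F(q_A)\le F(z+q_A)$. Move from $z$ to $z+q_A$ in coordinate steps of length $h$. By (3), each step in direction $i$ gains at most $h\Delta_iF(z)$.

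**Step 3: Rounding or cutting.** Given a point $(q,w)$, check non-negativity, (4), and (5) for $s=h\lfloor q_i/h\rfloor$. Return a violated inequality if there is one. Otherwise $w_i\le\lambda a_i(q_i)$, since a concave function lies above its chords.

Let $d_i=h\lceil q_i/(Kh)\rceil$ and $x=Kd$. Then $q_i\le x_i\le q_i+Kh$, so $x\in\mathscr X$. Minimize $F(x_A)-\gamma w(A)$ by (T2). If the minimum is non-negative, then $v=\gamma w$ is a $\gamma\lambda$-balanced credit vector for $x$ with $v(N)\ge\gamma W$, and the routine succeeds.

Otherwise we have a set $A$ with $F(x_A)<\gamma w(A)$. We claim that (6) fails for $A$ and one of the points $z^j=jd_A$, $j=1,\dots,K$. Suppose not, and put $z^0=0$. Moving from $z^{j-1}$ to $z^j$ in steps of length $h$ and using (3), we obtain
$$F(z^j)-F(z^{j-1})\ge\sum_{i\in A}d_i\Delta_iF(z^j)\ge\frac1K\sum_{i\in A}q_i\Delta_iF(z^j)\ge\frac1K\big(w(A)-F(z^j)\big).$$
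Thus $w(A)-F(z^j)\le(1+1/K)^{-1}\big(w(A)-F(z^{j-1})\big)$. After $K$ steps this gives $F(x_A)\ge\gamma w(A)$, a contradiction. The routine returns the violated inequality.

**Step 4: Choosing the target.** By (T3) and Step 2, we obtain a success for every $W<W_\lambda-\eta/2$. Target 0 is met by $x=v=0$. Bisect $[0,U]$, raising the lower end after a success and lowering the upper end otherwise. The upper end never drops below $W_\lambda-\eta/2$. Once the interval is shorter than $\eta/2$, we hold a success with $W\ge W_\lambda-\eta$. This is a $\gamma$-match. $\square$

### Proof of Lemma 2

The function $A\mapsto f(A)-v(A)$ is submodular and non-negative, hence subadditive. For each $e\in I$, choose a set $A_e\ni e$ that attains $\rho_e(v)$, and let $B=\bigcup_{e\in I}A_e$. $\square$

### Proof of Lemma 3

By (2), a vector $v$ is a credit vector for $x$ exactly when $v\in P(f)$ and $v_i\le p_i(x_i)$ for all $i$. Algorithm 1 maintains $v\in P(f)$ and $v_i\le u_i(x_i)$, which proves the first claim. Rooms never increase. After a step $(i,s)$, either $v_i=u_i(s)$ or $\rho_i(v)=0$. So no step is repeated, and there are at most $\sum_i|L_i|$ steps.

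**Step 1: Cost curves.** We have $w\in P(f)$ and $u_i(x^*_i)\ge\gamma w_i$. Let $\varphi_i:[0,\gamma w_i]\to\mathbb R_{\ge0}$ be the lower convex envelope of $(0,0)$ and the points
$$\big(\min\{u_i(s),\gamma w_i\},\ s-\ell_i\big),\qquad s\in L_i .$$
It is piecewise linear, with a non-decreasing slope $\pi_i(\xi)\ge0$, and $\varphi_i(\gamma w_i)\le x^*_i-\ell_i$.

For $\theta>0$, let $\sigma_i=\sigma_i(\theta)$ be the length of the interval on which $\pi_i\le\theta$. If $\sigma_i>0$, then $(\sigma_i,\varphi_i(\sigma_i))$ is a vertex of the envelope. So there is an $s_i\in L_i$ with $u_i(s_i)\ge\sigma_i$ and $s_i-\ell_i=\varphi_i(\sigma_i)$.

**Step 2: Credit bought at price at most $\theta$.** Consider the first moment at which no step of price at most $\theta$ exists. Let $I=\{i\mid v_i<\sigma_i\}$. We claim that
$$\rho_i(v)\le\varphi_i(\sigma_i)/\theta\qquad\text{for all }i\in I.\tag{7}$$
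We may assume $\rho_i(v)>0$. Then $v_i=u_i(x_i)$, since otherwise $(i,x_i)$ would be a step of price zero. Hence $x_i<s_i$ and $x_i-\ell_i\ge\varphi_i(v_i)$. It follows that
$$s_i-x_i\le\varphi_i(\sigma_i)-\varphi_i(v_i)\le\theta(\sigma_i-v_i)\le\theta\big(u_i(s_i)-v_i\big).$$
The step $(i,s_i)$ has price above $\theta$, so its gain must be limited by the room. Thus $\theta\rho_i(v)<s_i-x_i\le\varphi_i(\sigma_i)$, which proves (7).

Take $B\supseteq I$ from Lemma 2. Since $w(B)\le f(B)$, inequality (7) gives
$$v(B)\ge\sum_{i\in B}\big(w_i-\varphi_i(\sigma_i)/\theta\big).$$
Outside $B$ we have $v_i\ge\sigma_i$. Therefore $v(N)\ge\sum_i\min\{\sigma_i,\ w_i-\varphi_i(\sigma_i)/\theta\}$, that is,
$$\gamma w(N)-v(N)\le D(\theta):=\sum_{i\in N}\Big[(\gamma w_i-\sigma_i)+\big(\sigma_i+\varphi_i(\sigma_i)/\theta-w_i\big)^+\Big].$$
For large $\theta$ we have $D(\theta)=0$, so $v(N)$ reaches $\gamma w(N)$.

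**Step 3: Total cost.** All credit bought before the moment of Step 2 has price at most $\theta$. So at most $D(\theta)$ of the first $\gamma w(N)$ units have a higher price. Their total cost is therefore at most $\int_0^\infty D(\theta)\,d\theta$.

For the first term, $\int_0^\infty(\gamma w_i-\sigma_i)\,d\theta=\int_0^{\gamma w_i}\pi_i(\xi)\,d\xi=\varphi_i(\gamma w_i)$. For the second term, write
$$\sigma_i+\frac{\varphi_i(\sigma_i)}\theta-w_i=\int_0^{\gamma w_i}\Big[\Big(1+\frac{\pi_i(\xi)}\theta\Big)\mathbf 1\{\pi_i(\xi)\le\theta\}-\frac1\gamma\Big]d\xi .$$
The positive part of this integral is at most the integral of the positive part of the bracket. For slope $\pi=0$ the bracket is negative. For $\pi>0$, its positive part integrates over $\theta$ to
$$\int_\pi^{\pi\gamma/(1-\gamma)}\Big(\frac\pi\theta-\frac{1-\gamma}\gamma\Big)d\theta=\pi\,\big(t(\gamma)-1\big).$$
So the second term contributes at most $(t(\gamma)-1)\varphi_i(\gamma w_i)$. Altogether, the cost is at most $t(\gamma)\sum_i\varphi_i(\gamma w_i)\le t(\gamma)\sum_i(x^*_i-\ell_i)$. $\square$

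### Proof of Theorem 3

By Lemma 1, it suffices to find a $\gamma$-match at a given level $\lambda$. We run Algorithm 1 on the menus below. Among all intermediate pairs $(x,v)$ that respect the resource bound, we return one with the largest $v(N)$. Let $x^*\in\mathscr X$ have a $\lambda$-balanced credit vector $w$. We show that one of these pairs has $v(N)\ge\gamma w(N)$.

**(i)** Use $L_i=\{0,1,\dots,R_l\}$. A facility with positive room always has $v_i=u_i(x_i)$, because $u_i(0)=0$ and each step either restores this equality or exhausts the room. Its gain is then a concave function of $s$ that vanishes at $s=x_i$. So $s=x_i+1$ is a cheapest step, and every step taken uses one unit.

Suppose that the $j$-th step is the first to bring $v(N)$ to at least $\gamma w(N)>0$. The first $\gamma w(N)$ units of credit then cost more than $j-1$. Lemma 3 gives $j-1<tR_l$, so $j\le\lceil tR_l\rceil$.

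**(ii)** Let $\beta=\varepsilon/(t+1)$ and $h=\beta R_l/n$. Round $x^*$ up to multiples of $h$. Then $\sum_ix^*_i\le(1+\beta)R_l$, and $w$ remains a $\lambda$-balanced credit vector by monotonicity. At most $1+1/\beta$ facilities have $x^*_i>\beta R_l$.

We enumerate these facilities and their allocations, which gives polynomially many possibilities. Each of them gets the menu $\{x^*_i\}$, and every other facility gets $\{0,h,\dots,nh\}$. For one of the enumerated families of menus,
$$x^*\in\prod_iL_i,\qquad\sum_ix^*_i\le(1+\beta)R_l,\qquad\max L_i-\min L_i\le\beta R_l\ \text{ for all }i.\tag{8}$$
A single step uses at most $\beta R_l$ resources. By Lemma 3, when $v(N)$ first reaches $\gamma w(N)$ we have
$$\sum_ix_i\le\sum_i\ell_i+t\sum_i(x^*_i-\ell_i)+\beta R_l\le t(1+\beta)R_l+\beta R_l=(t+\varepsilon)R_l.\qquad\square$$

### Proof of Theorem 4

Let
$$\delta=1-\frac1t,\qquad\kappa=\frac\delta{1+\delta},\qquad\gamma=\Big(\frac1\delta+\frac1\kappa\Big)^{-1}=\frac{t-1}{3t-1}.$$
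By Lemma 1, it suffices to find a $\gamma$-match at a given level $\lambda$. We use $\beta$ and the families of menus from the proof of Theorem 3(ii). Their construction did not use (2).

**Step 1: A polytope.** Fix a family of menus, and let $E=\{(i,s)\mid i\in N,\ s\in L_i\}$. For $S\subseteq E$, let $x(S)_i$ be the largest $s$ with $(i,s)\in S$, or zero if there is none. Put $f(S)=F(x(S))$. Since $x(S\cup T)=x(S)\vee x(T)$ and $x(S\cap T)\le x(S)\wedge x(T)$, this is a rank function on $E$.

For a target $W$, let $Q_W$ consist of all $(q,w)\in\mathbb R^E_{\ge0}\times P(f)$ with
$$\sum_sq_{is}=1\ \ (i\in N),\qquad\sum_{i,s}s\,q_{is}\le(1+\beta)R_l,\qquad w_{is}\le\lambda a_i(s)q_{is}\ \ ((i,s)\in E),\qquad w(E)\ge W,\tag{9}$$
and
$$w(I)\le v(E)+\sum_{e\in I}q_e\big(f(A_e)-v(A_e)\big)\tag{10}$$
for all $v\in P(f)$, all $I\subseteq E$ and all choices of sets $A_e\ni e$. Inequality (10) is affine in $v$, so it suffices to impose it for the vertices of $P(f)$. Their coordinates are differences of values of $f$ (Edmonds, 1970). Hence $Q_W$ is described by inequalities of polynomial encoding length.

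**Step 2: If $W<W_\lambda$, then $Q_W$ is non-empty for some family.** Choose $x^*\in\mathscr X$ with a $\lambda$-balanced credit vector $w^*$ of total at least $W$. Round it up, and take a family that satisfies (8). Let $O=\{(i,x^*_i)\mid i\in N\}$. For $e=(i,x^*_i)\in O$, put $q_e=1$ and $w_e=w^*_i$. Put all other variables to zero.

Then $w\in P(f)$ and (9) holds. Lemma 2, applied to $I\cap O$, gives a set $B$ with
$$w(I)=w(I\cap O)\le f(B)\le v(E)+\sum_{e\in I\cap O}\rho_e(v).$$
This implies (10).

**Step 3: Building in advance.** We now describe the routine for (T3). Given $(q,w)$, check $q\ge0$, $w\in P(f)$ and (9), and return a violated inequality if there is one. Otherwise, let $b_i$ be the smallest element of $L_i$ with
$$m_i:=\sum_{s\le b_i}q_{is}\ge\delta,\qquad\text{and put}\qquad\bar w_i=\frac1{m_i}\sum_{s\le b_i}w_{is}.$$
By (9), $\bar w_i\le\lambda a_i(b_i)$. Since $w\in P(f)$,
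$$\delta\,\bar w(A)\le\sum_{i\in A}\sum_{s\le b_i}w_{is}\le F(b_A)\qquad\text{for all }A\subseteq N.\tag{11}$$

Call $e=(i,s)$ an *enlargement* if $s>b_i$, $q_e>0$ and $\omega_e:=w_e/q_e-\bar w_i>0$. Its cost is $c_e=s-b_i$. Let $\Omega'=\sum_eq_e\omega_e$ and $C'=\sum_eq_ec_e$, where both sums run over the enlargements. Then
$$\bar w(N)+\Omega'\ge\bar w(N)+\sum_i\sum_{s>b_i}(w_{is}-q_{is}\bar w_i)=w(E)\ge W.\tag{12}$$
By the minimality of $b_i$, we have $\sum_{s\ge b_i}q_{is}\ge1-\delta$. Hence
$$(1-\delta)\sum_ib_i+C'\le\sum_{i,s}s\,q_{is}\le(1+\beta)R_l.\tag{13}$$

**Step 4: Buying enlargements.** We maintain a vector $v\in P(f)$ and a pair $(\omega_i,c_i)$ for each facility. Initially all are zero. Write $\Omega=\sum_i\omega_i$ and $C=\sum_ic_i$. An enlargement $e$ is *open* if $\rho_e(v)\ge\kappa\omega_e$. We raise a price $\theta$ from zero and maintain
$$\theta\omega_i-c_i\ge0,\qquad\theta\omega_i-c_i\ge\theta\omega_e-c_e\ \text{ for every open enlargement }e\text{ of }i.\tag{14}$$
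This holds at $\theta=0$. It continues to hold until an open enlargement $e$ of some facility $i$, with $\omega_e>\omega_i$, attains equality. At that moment $\theta>0$, and so $c_e>c_i$. We then *switch*: we add $\kappa(\omega_e-\omega_i)$ to $v_e$ and put $(\omega_i,c_i):=(\omega_e,c_e)$.

Since $e$ is open, $v$ stays in $P(f)$. Since rooms do not increase, (14) is preserved. Each enlargement is used at most once, and $v(E)=\kappa\Omega$ throughout. We stop as soon as $\Omega\ge\Omega'$.

In each state with $\Omega<\Omega'$, we first test (10). We use the current $v$, the set $I$ of enlargements that are not open, and sets $A_e$ that attain their rooms. If the inequality is violated, the routine returns it. Otherwise,
$$\sum_{e\in I}q_e\omega_e\le w(I)\le\kappa\Omega+\kappa\sum_{e\in I}q_e\omega_e,\qquad\text{so}\qquad\sum_{e\in I}q_e\omega_e\le\delta\Omega .$$
The enlargements of one facility have total weight $\sum_eq_e\le1-m_i\le1-\delta$. Combining these two bounds with (14), we obtain
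$$\theta\Omega'-C'=\sum_eq_e(\theta\omega_e-c_e)\le\theta\delta\Omega+(1-\delta)(\theta\Omega-C).$$
Equivalently,
$$\theta(\Omega'-\Omega)+(1-\delta)C\le C'.\tag{15}$$
So, while $\Omega<\Omega'$, the price cannot grow without bound, and another switch occurs. Moreover, $C\le tC'$ before every switch.

**Step 5: Success.** If no inequality is returned, we end with $\Omega\ge\Omega'$. Put $x_i=b_i+c_i$. The last switch, if there is one, uses at most $\beta R_l$ resources. By (13) and (15),
$$\sum_ix_i\le\sum_ib_i+tC'+\beta R_l\le t(1+\beta)R_l+\beta R_l=(t+\varepsilon)R_l .$$
The entries of $v$ that belong to facility $i$ sum to $\kappa\omega_i$, and they lie on pairs $(i,s)$ with $s\le x_i$. As $v\in P(f)$, this gives $\kappa\,\omega(A)\le F(x_A)$ for all $A\subseteq N$. Together with (11),
$$\gamma\big(\bar w(A)+\omega(A)\big)\le\gamma\Big(\frac1\delta+\frac1\kappa\Big)F(x_A)=F(x_A).$$
Also $\bar w_i+\omega_i\le\lambda a_i(x_i)$, because the left-hand side is either $\bar w_i$, or $w_e/q_e$ for $e=(i,x_i)$. So $\gamma(\bar w+\omega)$ is a $\gamma\lambda$-balanced credit vector for $x$. By (12), its total is at least $\gamma W$, and the routine succeeds.

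Apply (T3) to every family of menus. By Step 2, this yields a success for every $W<W_\lambda$. Bisection on $W$, as in the proof of Theorem 2, then gives a $\gamma$-match. $\square$

### Proof of Theorem 5

**(i)** We use the theorem of Feige (1998) in the form given by Feige et al. (2004). For fixed $t\ge1$ and $\varepsilon'>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all points from those in which any $\lceil tk\rceil$ sets cover at most a fraction $1-e^{-t}+\varepsilon'$. We may assume $\varepsilon\le e^{-t}$.

Create one facility per set, and put $R_l=k$, $a_i\equiv1$ and $R_f=\eta=\varepsilon'=\varepsilon/4$. Let $f(A)$ be the fraction of points covered by $A$. For Theorem 3(i), use (2) with $p_i(s)=f(\{i\})s$. For Theorem 2, let $F(x)$ be the expected covered fraction when set $i$ is chosen independently with probability $\min\{x_i,1\}$. This function is explicitly computable and has diminishing returns. By pipage rounding (Ageev & Sviridenko, 2004), if $\sum_ix_i\le\lceil tk\rceil$, then some $\lceil tk\rceil$ sets cover a fraction of at least $F(x)$.

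All facilities run from time $R_f$ onwards, so $(1-R_f)F(x)\le\mathscr P(x)\le F(x)$. If $k$ sets cover all points, the supposed algorithm returns $x$ with $F(x)\ge1-e^{-t}+\varepsilon/2$. In the other case, every permitted $x$ has $F(x)\le1-e^{-t}+\varepsilon/4$. So it distinguishes the two cases.

**(ii)** Take a Subset Sum instance with positive integers $c_1,\dots,c_n$ and target $T$. Put $R_l=T$ and $R_f=T-\frac12$. Consider the two games
$$F(x)=\sum_ix_i,\quad a_i(s)=\frac1{2n}+c_i\mathbf 1\{s\ge c_i\};\qquad\qquad F(x)=\sum_ic_i\mathbf 1\{x_i\ge c_i\},\quad a_i\equiv c_i .$$
If no subset sums to $T$, then every $x\in\mathscr X$ has $\sum_{i:x_i\ge c_i}c_i\le T-1$. In both games the follower can then destroy all production, so $\mathscr P^*=0$.

If a subset $S$ sums to $T$, put $x_i=c_i$ and $w_i=c_i/2$ on $S$, and zero elsewhere. In both games $w$ is a $\frac12$-balanced credit vector. Theorem 1 gives $\mathscr P(x)\ge T/2-R_f/2=\frac14$.

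**(iii)** Let $n=d^7$, $R_l=d^3$ and $R_f=d^3-d^2$ for a large integer $d$. Independently, give each facility the label 0 with probability $2d^{-4}$, and otherwise a uniform label from $\{1,\dots,d\}$. Write $S_c$ for the elements of $S$ with label $c$. The production of a set $S$ is the rank function
$$f(S)=\min\Big\{d^2,\ |S_0|+\sum_{c=1}^d\min\{|S_c|,2d\}\Big\}.$$
With probability $1-o(1)$, at least $d^3$ facilities have label 0. Selecting $d^3$ of them secures production $d^2$.

For a fixed $S$ with $|S|\le d^2$, the Chernoff bound gives $|S_c|\le2d$ for all $c\ge1$, except with probability at most $de^{-d/3}$. By monotonicity, every fixed $S$ therefore satisfies $f(S)=\min\{d^2,|S|\}$, except with that probability.

Fix the algorithm's random bits and run it on the function $\min\{d^2,|S|\}$. Its queries and its output $S$ do not depend on the labels. By a union bound, it behaves identically on $f$ with probability $1-o(1)$. The output contains a facility with label 0 with probability at most $2/d$. If it contains none, the follower destroys all facilities of $S$ except those with the most frequent label. This takes at most $(1-1/d)|S|\le R_f$ bombs and leaves production at most $2d$.

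The fraction obtained is thus at most $2/d=2n^{-1/7}$ with probability $1-o(1)$. Averaging over the labels yields a single instance with this property. $\square$
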